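# A short proof of global convergence for a spectral PRP conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sun proved that her spectral PRP conjugate gradient method satisfies $\liminf\|g_k\|=0$ under the standard Armijo or weak Wolfe line search, provided the initial level set is bounded and the gradient is Lipschitz continuous near it. We give a short proof that treats both line searches together and uses no step-size lower bound, Zoutendijk condition or harmonic series. It needs only a continuously differentiable objective with a bounded initial level set, so the Lipschitz assumption can be dropped. Under the same assumptions, a second short argument covers Sun's two HS variants with the weak Wolfe line search.

**MSC:** 90C30 • 65K05

**Keywords:** Conjugate gradient method • Global convergence • Armijo line search • Wolfe line search

## 1. Introduction

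We are concerned with the problem
$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is continuously differentiable with gradient $g$. A conjugate gradient method starts from $x_0$ and $d_0=-g(x_0)$ and iterates
$$x_{k+1}=x_k+\alpha_kd_k.\tag{2}$$
Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm.

Two rules for the step-size will be used. Given $\delta,\rho\in(0,1)$, the *Armijo line search* takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ with
$$f(x_k+\alpha_kd_k)\le f_k+\delta\alpha_kg_k^\top d_k.\tag{3}$$
Given $0<\delta\le\sigma<1$, the *weak Wolfe line search* takes any $\alpha_k>0$ satisfying (3) and
$$g(x_k+\alpha_kd_k)^\top d_k\ge\sigma g_k^\top d_k.\tag{4}$$

Building on the modification of the Polak–Ribière–Polyak (PRP) parameter by Wei, Yao and Liu [2], Sun [1] introduced
$$\beta_{k+1}^{\rm MPRP}=\frac{\|g_{k+1}\|^2-\frac{\|g_{k+1}\|}{\|g_k\|}\max\{g_{k+1}^\top g_k,0\}}{\mu|g_{k+1}^\top d_k|+\|g_k\|^2},\qquad\mu\ge0,\tag{5}$$
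and combined it with a spectral direction of the kind used in [3, 4]. The main result of [1] (Theorems 3.1 and 3.2 there) states that the resulting SPRP method satisfies $\liminf\|g_k\|=0$ with either line search. It assumes that the initial level set is bounded and that $g$ is Lipschitz continuous near that set.

The proof in [1] follows the scheme that Zhang, Zhou and Li [5] used for a modified Fletcher–Reeves method, which is the simplest earlier route known to us. It has four stages:

1. The Lipschitz constant gives a lower bound on $\alpha_k$, separately for each line search.
2. Summation gives the Zoutendijk condition $\sum\|g_k\|^4/\|d_k\|^2<\infty$.
3. If the gradients stay away from zero, a recursion for the squared norms gives $\|d_k\|^2/\|g_k\|^4=O(k)$.
4. The divergence of the harmonic series gives a contradiction.

We show that, if the gradients stay away from zero, the directions are in fact *bounded*. This follows from one linear inequality, (10) below. Stages 1, 2 and 4 then give way to a continuity argument, and no Lipschitz constant is needed. The gain comes from a factor in (5) that the earlier proof discards. For this reason our argument, unlike that of [5], does not apply to the Fletcher–Reeves parameter.

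Several ingredients are known. The projection form of the direction is due to Cheng [3], and the scaling by $\|g_k\|^2$ appears in [5]. The distinction between short and long steps goes back to Property (∗) of Gilbert and Nocedal [6]. Lemma 3.1(ii) is the textbook argument for gradient-related directions [7, Section 1.2]. Bounded directions were obtained for other PRP methods in [3, 8], using a modified Armijo rule that forces the steps to zero. Li, Ni and Zhang [9] avoid the Lipschitz assumption by capping the parameter so that $\|d_k\|=O(\|g_k\|)$. Here neither the method nor the line search is changed. The step we have not found in earlier work is to charge the growth of the direction after a long step to the convergent series $\sum\alpha_k$.

Section 2 recalls the method and explains the idea. Section 3 proves the convergence theorem and then treats the two Hestenes–Stiefel (HS) variants of [1]. Numerical results for the SPRP method can be found in [1].

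## 2. Motivation and the SPRP method

The direction of [1] is $d_k=-g_k+p_k$, where $p_0=0$ and
$$p_{k+1}=\beta_{k+1}^{\rm MPRP}\left(d_k-\frac{g_{k+1}^\top d_k}{\|g_{k+1}\|^2}\,g_{k+1}\right).\tag{6}$$

**SPRP Method** [1]

**Step 0.** Choose $x_0$, $\mu\ge0$ and the line search constants. Put $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Form $d_k=-g_k+p_k$, and find $\alpha_k$ by the Armijo or the weak Wolfe line search.

**Step 3.** Update $x_k$ by (2), increase $k$ by one and return to Step 1.

Put
$$b_k=1-\max\left\{\frac{g_{k+1}^\top g_k}{\|g_{k+1}\|\,\|g_k\|},\,0\right\}\in[0,1].$$
The numerator of (5) is $b_k\|g_{k+1}\|^2$.

**Remark 2.1.** The bracket in (6) is the component of $d_k$ orthogonal to $g_{k+1}$. Hence $p_k\perp g_k$, and
$$g_k^\top d_k=-\|g_k\|^2,\qquad\|d_k\|^2=\|p_k\|^2+\|g_k\|^2.\tag{7}$$
A projection does not increase length, so (5) and (6) also give
$$\frac{\|p_{k+1}\|}{\|g_{k+1}\|^2}\le b_k\,\frac{\|d_k\|}{\|g_k\|^2}.\tag{8}$$

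The idea of the proof is as follows. After a short step the gradient barely turns, so $b_k$ is small and (8) damps the old direction. After a long step the scaled direction can grow, but only by $1/\|d_k\|$. Since the step is long, this is at most a constant times $\alpha_k$.

## 3. Global convergence

Besides the continuous differentiability of $f$, we make one assumption.

**Assumption A.** The level set $L_0=\{x:f(x)\le f(x_0)\}$ is bounded.

Thus $L_0$ is compact, and $\|g\|\le\gamma$ on $L_0$ for some $\gamma$. We consider runs that do not stop, so that $g_k\ne0$ for all $k$. If $\liminf\|g_k\|=0$ fails for such a run, there is an $\varepsilon>0$ with
$$\|g_k\|\ge\varepsilon\quad\text{for all }k.\tag{9}$$

**Lemma 3.1.** *Let Assumption A hold. Consider an iteration (2) with the Armijo or weak Wolfe line search, in which $g_k^\top d_k\le-c\|g_k\|^2$ for all $k$ and some $c>0$. If (9) holds, then*

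*(i) $\sum\alpha_k<\infty$;*

*(ii) $\|d_k\|\to\infty$;*

*(iii) for each $\eta>0$ there is an $r>0$ such that $b_k\le\eta$ whenever $\alpha_k\|d_k\|<r$.*

*Proof.* (i) By (3), $f_k-f_{k+1}\ge\delta c\varepsilon^2\alpha_k$. So the iterates stay in $L_0$, where $f$ is bounded below, and we may sum over $k$.

(ii) For large $k$ there are $\tau_k\to0$ with $g(x_k+\tau_kd_k)^\top d_k\ge\sigma g_k^\top d_k$. For the Wolfe search, take $\tau_k=\alpha_k$. For the Armijo search, put $\sigma=\delta$: once $\alpha_k<1$, the trial step $\alpha_k/\rho$ violates (3), and the mean value theorem supplies $\tau_k\in(0,\alpha_k/\rho)$. Therefore
$$\big(g(x_k+\tau_kd_k)-g(x_k)\big)^\top d_k\ge(1-\sigma)c\varepsilon^2>0.$$
Along a subsequence with $d_k$ bounded, the left side would tend to zero, because $g$ is uniformly continuous on bounded sets. So no such subsequence exists.

(iii) The unit vector $g/\|g\|$ is uniformly continuous on the compact set $\{x\in L_0:\|g(x)\|\ge\varepsilon\}$, which contains the iterates. Hence the cosine in the definition of $b_k$ is uniformly close to $1$ when $\|x_{k+1}-x_k\|$ is small. □

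**Theorem 3.1.** *Let $f$ be continuously differentiable and let Assumption A hold. For every $\mu\ge0$, the SPRP method with the Armijo or weak Wolfe line search either stops at a stationary point or satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that (9) holds. By (7), Lemma 3.1 applies with $c=1$. Take $r$ from part (iii) with $\eta=1/2$, and put $q_k=\|p_k\|/\|g_k\|^2$.

By (7), $\|d_k\|^2\le\|p_k\|\,\|d_k\|+\|g_k\|^2$. Dividing by $\|d_k\|\,\|g_k\|^2$ and using (8), we get
$$q_{k+1}\le b_k\left(q_k+\frac1{\|d_k\|}\right).\tag{10}$$
Since $\|d_k\|\ge\|g_k\|\ge\varepsilon$ and $b_k\le1$, it follows that
$$q_{k+1}\le\begin{cases}\tfrac12(q_k+1/\varepsilon),&\text{if }\alpha_k\|d_k\|<r,\\[2pt] q_k+\alpha_k/r,&\text{if }\alpha_k\|d_k\|\ge r.\end{cases}$$
Starting from $q_0=0$, induction gives
$$q_k\le\frac1\varepsilon+\frac1r\sum_{j<k}\alpha_j,$$
which is bounded by Lemma 3.1(i). Then $\|d_k\|\le\gamma+\gamma^2q_k$ is bounded too, contrary to Lemma 3.1(ii). □

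This proves Theorems 3.1 and 3.2 of [1], without their Lipschitz hypothesis.

**Remark 3.1.** If $g$ is $L$-Lipschitz on $L_0$, as in [1], the two cases merge and Lemma 3.1(iii) is not needed. Let $\varphi$ be the angle between $g_k$ and $g_{k+1}$. If $\varphi\le\pi/2$, then $b_k=1-\cos\varphi\le\sin\varphi\le\|y_k\|/\|g_k\|$. Otherwise $b_k=1\le\|y_k\|/\|g_k\|$. Under (9) we therefore have $b_k\le L\alpha_k\|d_k\|/\varepsilon$, and (10) becomes
$$q_{k+1}\le q_k+L\alpha_k/\varepsilon.$$

We turn to the HS variants, which play no part in the proof above. They use the weak Wolfe line search and the parameter
$$\beta_{k+1}=\frac{b_k\|g_{k+1}\|^2}{\mu|g_{k+1}^\top d_k|+y_k^\top d_k},\qquad\mu>0.\tag{11}$$
The SHS1 method puts this parameter in (6), and the SHS2 method takes $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$. Their convergence is stated in Theorems 3.3 and 3.4 of [1], which refer to [10] and [11] for the arguments.

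One proof suffices for both. It retains the observation of Gilbert and Nocedal [6] that the unit directions change slowly, but replaces their count of long steps in blocks of iterations by a decreasing quantity.

**Lemma 3.2.** *Let $\mu>0$ and $c=\mu/(1+\mu)$. For SHS1 and SHS2 with the weak Wolfe line search, the denominator in (11) is positive and*
$$g_k^\top d_k\le-c\|g_k\|^2,\qquad 0\le\beta_{k+1}\le\frac{b_k\|g_{k+1}\|^2}{(1-\sigma)c\|g_k\|^2},\qquad\|d_{k+1}-\beta_{k+1}d_k\|\le\frac{\|g_{k+1}\|}{c}.$$

*Proof.* The first inequality holds for $k=0$. Assume it for some $k$, and put $a=g_{k+1}^\top d_k$. By (4), $y_k^\top d_k\ge(1-\sigma)c\|g_k\|^2>0$, which gives the positivity of the denominator and the second inequality. It also gives $\beta_{k+1}|a|\le\|g_{k+1}\|^2/\mu$, from which the third follows because $1+1/\mu=1/c$.

It remains to check the first inequality at $k+1$. For SHS1, $g_{k+1}^\top d_{k+1}=-\|g_{k+1}\|^2$. For SHS2, $g_{k+1}^\top d_{k+1}=-\|g_{k+1}\|^2+\beta_{k+1}a$, so only $a>0$ needs attention. In that case $y_k^\top d_k>a$, and hence $\beta_{k+1}a\le\|g_{k+1}\|^2/(1+\mu)$. □

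**Theorem 3.2.** *Let $f$ be continuously differentiable and let Assumption A hold. For every $\mu>0$, each of the methods SHS1 and SHS2 with the weak Wolfe line search either stops at a stationary point or satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Suppose that (9) holds, and put $s_k=x_{k+1}-x_k$ and $u_k=d_k/\|d_k\|$. By Lemmas 3.1 and 3.2, $\|d_k\|\to\infty$, the vectors $d_{k+1}-\beta_{k+1}d_k$ are bounded, and $0\le\beta_{k+1}\le Bb_k$ for a constant $B>0$.

Take $r$ from Lemma 3.1(iii) with $\eta=1/(2B)$, and put $C=B/r$. Then $\beta_{k+1}\le\frac12+C\|s_k\|$ for all $k$. Since $\log z\le z-1$,
$$\log\frac{\|d_{k+1}\|}{\|d_k\|}\le\beta_{k+1}-1+o(1)\le C\|s_k\|-\frac12+o(1).\tag{12}$$

Next, $u_{k+1}-\lambda_ku_k\to0$, where $\lambda_k=\beta_{k+1}\|d_k\|/\|d_{k+1}\|\ge0$. Taking norms shows that $\lambda_k\to1$, so $u_{k+1}-u_k\to0$. As the iterates are bounded,
$$\|s_k\|=u_k^\top(x_{k+1}-x_k)=u_{k+1}^\top x_{k+1}-u_k^\top x_k+o(1).\tag{13}$$

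By (12) and (13), the quantity $\Phi_k=\log\|d_k\|-Cu_k^\top x_k$ satisfies $\Phi_{k+1}\le\Phi_k-\frac12+o(1)$, so it is eventually decreasing. But $\Phi_k\to+\infty$, because $\|d_k\|\to\infty$ and $u_k^\top x_k$ is bounded. This is a contradiction. □
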